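\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\hat\ell}
\newcommand{\oW}{\overline{W}}
\newcommand{\rt}{\varnothing}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Trigger Regret in Unknown Game Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a player who repeatedly takes part in an imperfect-information game, observes only her own trajectory, and does not know her decision tree in advance. Suppose the tree has $N$ sequences and depth $H$, each move costs at most $1$, and each episode costs at most $B\le H$. We give an algorithm whose trigger regret after $T$ episodes is $O(\sqrt{NBT}\log(NT/\delta))$ with probability $1-\delta$, against adaptive opponents. This is minimax optimal up to the logarithm. For $B=H$ it improves the bound $\widetilde O(\sqrt{H^4NT})$ of Bai, Jin, Mei, Song and Yu, which needs the tree to be known. Since trigger regret dominates external regret, it also closes the gap of $\sqrt H$ between known and unknown trees left open by Fiegel et al. For payoffs in $[0,1]$ we prove a lower bound $\Omega(\sqrt{NT})$ on every tree without forced moves, so a single algorithm is nearly optimal on all of them.

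The starting point is the first-order semi-bandit analysis of Bubeck and Sellke, which measures entropy coordinate by coordinate and separates the coordinates according to their cumulative loss. We turn this separation into a system of weights that can be learned online and shared among all triggers.
\end{abstract}

\section{Introduction}

We begin with the decision problem faced by one player in a finite game with perfect recall. There is a set $\cX$ of \emph{information sets}, and each $x\in\cX$ has a set of actions $\cA_x$. A \emph{sequence} is a pair $(x,a)$ with $a\in\cA_x$. We write $\Sigma$ for the set of sequences, $N=|\Sigma|$, and $\Sigma_0=\Sigma\cup\{\rt\}$. Each $x$ has a parent $p(x)\in\Sigma_0$, which is the player's last move before reaching $x$. This makes $\Sigma_0$ a tree rooted at $\rt$. Its depth is $H$, and $\sigma\preceq\tau$ means that $\sigma$ lies on the path from $\rt$ to $\tau$. A strategy is represented by its \emph{plan}, an element of
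\[
\cQ=\Big\{\mu\in[0,1]^{\Sigma_0}:\ \mu(\rt)=1,\ \ \sum_{a\in\cA_x}\mu(x,a)=\mu(p(x))\ \text{ for all }x\in\cX\Big\}.
\]
Thus $\mu(\tau)$ is the product of the player's own action probabilities on the way to $\tau$.

In episode $t=1,\dots,T$ the player follows a plan $\mu_t$. The environment, meaning chance and the other players, may depend arbitrarily on earlier episodes. The player sees the information sets she visits, their action sets, and the loss in $[0,1]$ of each of her moves. The total loss of an episode never exceeds a known number $B\in[1,H]$. The choice $B=H$ is always valid, and $B=1$ covers games with a terminal payoff in $[0,1]$.

Let $y_t(\tau)$ be the loss paid at $\tau\in\Sigma$ in episode $t$, which is zero if $\tau$ is not played. Let $\ell_t(\tau)$ be the expected loss that would be paid at $\tau$ by a player who chooses all the actions leading to $\tau$. Writing $\E_t$ for expectation given everything determined before episode $t$, we have
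\begin{equation}\label{eq:model}
\E_t[y_t(\tau)]=\mu_t(\tau)\ell_t(\tau),\qquad \sum_{\tau\in\Sigma}y_t(\tau)\le B,\qquad \langle \ell_t,\mu\rangle\le B\quad\text{for all }\mu\in\cQ .
\end{equation}
Here $\langle\ell_t,\mu\rangle=\sum_{\tau\in\Sigma}\ell_t(\tau)\mu(\tau)$ is the expected loss of the plan $\mu$.

\subsection{External regret and trigger regret}

A \emph{trigger deviation} follows the original strategy until that strategy is about to play a given sequence $\sigma=(x,a)$, and then switches to a fixed continuation. Let $\Sigma(\sigma)$ be the set of sequences at or below the information set $x$. A \emph{continuation} for $\sigma$ is a plan $v\in[0,1]^{\Sigma(\sigma)}$ for the subtree starting at $x$. We also allow the trigger $\rt$, for which $\Sigma(\rt)=\Sigma$ and any plan is a continuation. The gain from the deviation $(\sigma,v)$ is
\[
R_T(\sigma,v)=\sum_{t=1}^T\Big(\sum_{\tau\in\Sigma:\,\tau\succeq\sigma}\mu_t(\tau)\ell_t(\tau)-\mu_t(\sigma)\langle\ell_t,v\rangle\Big).
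\]
The \emph{external regret} and the \emph{trigger regret} are
\[
R_T^{\rm ext}=\max_v R_T(\rt,v),\qquad R_T^{\rm tr}=\max_{\sigma,v}R_T(\sigma,v)\ \ge\ R_T^{\rm ext}.
\]
Small external regret leads to Nash equilibrium in two-player zero-sum games. Small trigger regret leads to extensive-form correlated equilibrium (EFCE) in general games \cite{vSF08,FCMG22}.

For external regret on an unknown tree, a rate of $T^{3/4}$ was obtained in \cite{FS21} and a rate of $\sqrt T$ in \cite{KMMV21}. The optimal dependence on $N$ was found in \cite{BJMY22}, using a regularizer balanced according to the shape of the tree. The best general bounds we know of are the following.

\begin{theorem}[\cite{FMK23}]\label{thm:fiegel}
Let $B=H$. If the tree is known, there is an algorithm with $R_T^{\rm ext}=\widetilde O(\sqrt{HNT})$ with high probability, and this rate cannot be improved in general. If the tree is unknown, there is an algorithm with $R_T^{\rm ext}=\widetilde O(H\sqrt{NT})$.
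\end{theorem}

The notation $\widetilde O$ hides logarithmic factors. The special case of the tree of all histories of a Markov decision process with adversarial transitions is treated in \cite{WJSZ26}. Learning an EFCE from trajectories was first studied in \cite{SMB22}, and the best trigger regret bound we know of is the next one.

\begin{theorem}[\cite{BJMSY22}]\label{thm:bai}
Let $B=H$, and suppose that all episodes have length $H$ and all action sets have the same size. If the tree is known, there is an algorithm with $R_T^{\rm tr}=\widetilde O(\sqrt{H^4NT})$ with high probability.
\end{theorem}

These results leave two questions open. Is knowledge of the tree needed for the optimal rate? And is trigger regret more expensive than external regret? We show that, up to one logarithm, the answer to both is no. Throughout the paper $\delta\in(0,1)$ and
\[
\iota=\log(24N^3T/\delta)>3 .
\]

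\begin{theorem}\label{thm:main}
There is an algorithm, given only $T$, $B$ and $\delta$, such that on every tree and against every environment, with probability at least $1-\delta$,
\[
R_T^{\rm tr}\le 30\,\iota\sqrt{NBT}.
\]
\end{theorem}

The rate $\sqrt{NBT}$ is optimal in the worst case over trees (Section~\ref{sec:lower}). For terminal payoffs it is optimal on each tree separately.

\begin{theorem}\label{thm:lower}
Fix any tree with $|\cA_x|\ge2$ for all $x$, and let $T\ge N$. For every algorithm, even one that knows the tree, there is an adaptive environment with $B=1$ such that $\E[R_T^{\rm ext}]\ge\sqrt{NT}/16$.
\end{theorem}

Depth matters most on irregular trees, where $H$ can be of order $N$. On the regular trees of Theorem~\ref{thm:bai}, with at least two actions, one has $H\le\log_2N$. There a second tuning of our algorithm removes $H$ from the bound entirely (Corollary~\ref{cor:depth}).

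Theorem~\ref{thm:main} has the usual consequences for self-play. Suppose all players run the algorithm, and draw one of the $T$ strategy profiles uniformly at random. By linearity, the deviation $(\sigma,v)$ then gains $R_T(\sigma,v)/T$. Hence $\widetilde O(NB/\eps^2)$ episodes give an $\eps$-EFCE, in the sense that no trigger deviation gains more than $\eps$. Here $N$ is the size of the largest tree. In a two-player zero-sum game the same number of episodes gives an $\eps$-Nash equilibrium. For $B=H$ this matches the sample complexity lower bound of \cite{FMK23} up to logarithms, with no knowledge of the game tree.

\subsection{Games as first-order semi-bandit problems}

A deterministic plan is a vector in $\{0,1\}^N$. Once the randomness of the environment is fixed, the player observes the loss of every coordinate of her plan, since the coordinates she does not reach cost nothing. This is semi-bandit feedback. A plan may have of order $N$ nonzero coordinates, which makes worst-case semi-bandit bounds poor. However, its cumulative loss is at most $BT$.

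Bubeck and Sellke \cite{BS19} proved that the semi-bandit regret in dimension $d$ is $\widetilde O(\sqrt{dL^*})$, where $L^*$ bounds the loss of the best action, \emph{however many coordinates an action has}. With $d=N$ and $L^*=BT$ this is the rate we want. Their proof combines a coordinate entropy, a scale-sensitive inequality for it, and a ranking of the optimal coordinates by cumulative loss. It concerns expected external regret, for a known action set and an oblivious adversary. We carry the three ingredients from their Bayesian setting to regularized online learning, in the spirit of \cite{ZL19}. The ranking becomes a weight on each coordinate, proportional to its estimated cumulative loss. These weights make no reference to the shape of the tree, and one weight can serve all triggers at once.

Several other tools are borrowed. Playing a fixed point of a learned deviation is the method of \cite{GGM08}, applied to triggers in \cite{FCMG22,BJMSY22}. Our estimator uses implicit exploration \cite{KNVM14,Neu15}. Weighted entropies appear in \cite{BDHN17} and shifted entropies in \cite{BCN14}. Closest to our algorithm is Adaptive FTRL \cite{FMK23}, which already scales its learning rates and implicit exploration by estimated cumulative reach probabilities. Its regularizer is a sum of conditional entropies over information sets, whereas ours is a sum over coordinates weighted by their losses.

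\section{Scale-sensitive estimates for one coordinate}

This section contains the two estimates that we will apply to each coordinate separately. Neither involves the tree.

\subsection{The entropy inequality}

For $p,q>0$ let $\Ent(q,p)=q\log(q/p)-q+p\ge0$. The important feature of the next bound is the factor $p$ on the right.

\begin{lemma}\label{lem:ent}
If $p,q,W>0$ and $f\ge-W$, then
\[
f\cdot(p-q)-W\,\Ent(q,p)\le \frac{pf^2}{W}.
\]
\end{lemma}

\begin{proof}
The function $\Ent(\cdot,p)$ and its derivative vanish at $p$, and its second derivative is at least $1/p$ on $(0,p]$. Hence $\Ent(q,p)\ge (p-q)_+^2/(2p)$, which is the reversed chi-squared inequality of \cite{BS19}. For $f\ge0$ the left side is therefore at most $\sup_{r\ge0}\{fr-Wr^2/(2p)\}=pf^2/(2W)$.

For $f<0$ put $u=-f/W\in(0,1]$. The left side is largest at $q=pe^u$, where it equals $Wp(e^u-1-u)\le Wpu^2$.
\end{proof}

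\subsection{An estimator that finds its own scale}

Consider at most $T$ rounds with observations $y_t\in[0,1]$ satisfying $\E_t[y_t]=q_t\ell_t$, where $q_t\ge0$ and $\ell_t\in[0,1]$ are predictable. Given $c>0$, define
\begin{equation}\label{eq:est}
W_1=1,\qquad \hl_t=\frac{y_t}{q_t+1/W_t},\qquad W_{t+1}=W_t+\frac{\hl_t}{c}.
\end{equation}

\begin{lemma}\label{lem:est}
Let $\kappa\ge1$ and $c\ge2\kappa$. Fix $J$ predictable sequences $(\alpha_t)$ with values in $[0,1]$, one of which is identically $1$. Put
\[
L=\sum_t\ell_t,\qquad \oW=4+4L/c\le 6T .
\]
With probability at least $1-3JTe^{-\kappa}$, the following hold:
\begin{enumerate}
\item[(a)] all the weights $W_t$, including the final one, are at most $\oW$;
\item[(b)] $\sum_t\alpha_t(\hl_t-\ell_t)\le\kappa\oW$ for each of the $J$ sequences;
\item[(c)] $\sum_t\hl_t/W_t\le2c\log(6T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a sequence $(\alpha_t)$ and a number $w>0$. If $W_t\le w$ and $q_t>0$, the inequality $u/(1+u)\le\log(1+u)$ gives
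\[
\frac{\alpha_t\hl_t}{w}\le\frac{\alpha_ty_t}{wq_t+\alpha_ty_t}\le\log\Big(1+\frac{\alpha_ty_t}{wq_t}\Big).
\]
Hence $\E_t[e^{\alpha_t\hl_t/w}]\le1+\alpha_t\ell_t/w\le e^{\alpha_t\ell_t/w}$. This also holds when $q_t=0$, because then $y_t=0$ almost surely. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\kappa}$,
\begin{equation}\label{eq:ville}
\sum_{t\le s}1_{\{W_t\le w\}}\,\alpha_t(\hl_t-\ell_t)\le\kappa w\qquad\text{for all }s .
\end{equation}
Take a union bound over the $J$ sequences and over the powers of two $w\in[2,6T)$, of which there are at most $3T$.

On the resulting event, let $w$ be the least power of two with $w\ge2+2L/c$, so that $w<\oW$. If $W_1,\dots,W_s\le w$, then \eqref{eq:ville} with $\alpha_t=1$ yields
\[
W_{s+1}\le1+\frac Lc+\frac{\kappa w}{c}\le\frac w2+\frac w2 .
\]
By induction all weights are at most $w$. This proves (a), and (b) now follows from \eqref{eq:ville}.

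Finally, $u_t=\hl_t/(cW_t)$ lies in $[0,1]$ and $W_{t+1}=(1+u_t)W_t$. Therefore $\sum_tu_t\le2\sum_t\log(1+u_t)\le2\log\oW$, which gives (c).
\end{proof}

\section{Weighted coordinate entropy}

\subsection{Why the weights should follow the losses}

The following heuristic explains the design and is not used in the proofs. Let $L(\tau)=\sum_{t\le T}\ell_t(\tau)$. If the entropy of coordinate $\tau$ has weight $W(\tau)$, then up to logarithms one expects the regret against a plan $v$ to be
\[
\sum_\tau v(\tau)W(\tau)+\sum_\tau\frac{L(\tau)}{W(\tau)} .
\]
With a common weight this can be of order $N\sqrt T$, because $v$ can have many coordinates and each $L(\tau)$ can be large. The observation of \cite{BS19} is that these two effects cannot concern the same coordinates: the $j$-th largest cumulative loss within a deterministic plan is at most $BT/j$. The weights $W(\tau)=L(\tau)/c$ exploit this at all scales simultaneously. They turn the display into
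\[
\frac{\langle L,v\rangle}{c}+Nc\ \le\ \frac{BT}{c}+Nc .
\]
The recursion \eqref{eq:est} is an online version of this choice.

\subsection{Regularized leaders on a growing set of coordinates}

Since the tree is revealed gradually, we need a regret bound that allows new coordinates to appear. Let $I_1\subseteq\dots\subseteq I_{T+1}$ be finite sets, and let $\Theta_t\subseteq[0,1]^{I_t}$ be nonempty, convex and compact. Assume that the restriction to $I_t$ of any point of $\Theta_{t+1}$ belongs to $\Theta_t$. Each coordinate $i$ has a fixed shift $\eps_i>0$ and positive weights $W_t(i)$ that are nondecreasing in $t$. Given linear functions $f_t(\theta)=\sum_{i\in I_t}f_t(i)\theta(i)$, let $\theta_t$ minimize over $\Theta_t$ the function
\begin{equation}\label{eq:ftrl}
F_t(\theta)=\sum_{s<t}f_s(\theta)+\sum_{i\in I_t}W_t(i)\,\Ent\big(\theta(i)+\eps_i,\ \eps_i\big).
\end{equation}

\begin{lemma}\label{lem:ftrl}
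Suppose $f_t(i)\ge-W_t(i)$ for all $t$ and $i\in I_t$. Then for every $\theta\in\Theta_{T+1}$,
\[
\sum_{t=1}^T\big(f_t(\theta_t)-f_t(\theta)\big)\le\sum_{i\in I_{T+1}}\theta(i)W_{T+1}(i)\log\Big(1+\frac1{\eps_i}\Big)+\sum_{t=1}^TS_t,
\]
where $S_t=\sum_{i\in I_t}(\theta_t(i)+\eps_i)f_t(i)^2/W_t(i)$.
\end{lemma}

\begin{proof}
Let $\theta'\in\Theta_t$ be the restriction of $\theta_{t+1}$. All entropy terms are nonnegative and the weights do not decrease, so
\[
F_{t+1}(\theta_{t+1})\ge F_t(\theta')+f_t(\theta').
\]
First-order optimality of $\theta_t$ gives
\[
F_t(\theta')\ge F_t(\theta_t)+\sum_{i\in I_t}W_t(i)\,\Ent\big(\theta'(i)+\eps_i,\ \theta_t(i)+\eps_i\big).
\]
Applying Lemma~\ref{lem:ent} to each coordinate, we obtain
\[
F_{t+1}(\theta_{t+1})\ge F_t(\theta_t)+f_t(\theta_t)-S_t .
\]
Now sum over $t$, and use $F_1(\theta_1)\ge0$ and $F_{T+1}(\theta_{T+1})\le F_{T+1}(\theta)$. It remains to note that $\Ent(r+\eps,\eps)=(r+\eps)\log(1+r/\eps)-r\le r\log(1+1/\eps)$ for $r\in[0,1]$.
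\end{proof}

\section{Trigger regret on an unknown tree}

\subsection{The algorithm}

\paragraph{The known tree.} Let $K_t$ be the set of sequences whose information set was visited before episode $t$. It contains the siblings and the nonempty ancestors of each of its elements, so it defines a decision tree of its own.

When a sequence $\tau\in K_{t+1}\setminus K_t$ is discovered, we record its \emph{rank} $n_\tau=|K_{t+1}|$ and give it a \emph{budget} $b_\tau>0$. The budget may depend on the history so far and is specified in Subsection~\ref{sec:tuning}. We then set
\[
\kappa_\tau=\log(24n_\tau^3T/\delta)\le\iota,\qquad c_\tau=b_\tau+2\kappa_\tau,\qquad \eps_\tau=\frac1{12n_\tau^2T}.
\]
We also put $\eps_\rt=1/(12T)$. The $i$-th sequence to be discovered has rank at least $i$, so
\begin{equation}\label{eq:ranks}
\sum_{\tau\in K_{T+1}}n_\tau^{-2}\le\frac{\pi^2}{6},\qquad \sum_{\tau\in K_{T+1}}n_\tau^{-1/2}\le2\sqrt N .
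\end{equation}
From the episode after its discovery, $\tau$ runs the recursion \eqref{eq:est} with $y_t=y_t(\tau)$, $q_t=\mu_t(\tau)$ and $c=c_\tau$, starting from weight $1$. This defines $\hl_t(\tau)$ and $W_t(\tau)$ for $\tau\in K_t$. For $\tau\notin K_t$ we put $\hl_t(\tau)=0$.

\paragraph{Mixtures of deviations.} A point $\theta=(\lambda,z)$ of $\Theta_t$ has a coordinate $\lambda(\sigma)$ for each $\sigma\in K_t\cup\{\rt\}$, and a coordinate $z(\sigma,\tau)$ for each such $\sigma$ and each $\tau\in K_t\cap\Sigma(\sigma)$. We require that $\lambda\ge0$, that $\sum_\sigma\lambda(\sigma)\le1$, and that $z(\sigma,\cdot)$ be $\lambda(\sigma)$ times a continuation for $\sigma$ in the known tree. These are linear constraints, and they are preserved by restriction from $K_{t+1}$ to $K_t$.

For a plan $\mu$ of the known tree and $\tau\in K_t$, define
\[
(D_\theta\mu)(\tau)=\sum_{\sigma:\,\tau\in\Sigma(\sigma)}\mu(\sigma)z(\sigma,\tau)-\mu(\tau)\sum_{\sigma\preceq\tau}\lambda(\sigma),
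\]
and put $(D_\theta\mu)(\rt)=0$. Then $\mu+D_\theta\mu$ is a convex combination of $\mu$ and of plans obtained from $\mu$ by trigger deviations. So $\mu\mapsto\mu+D_\theta\mu$ is an affine map from the polytope of plans to itself, and it has a fixed point.

\paragraph{Episode $t$.} The player does the following.
\begin{enumerate}
\item Compute the minimizer $\theta_t=(\lambda_t,z_t)$ of \eqref{eq:ftrl}. The coordinate $\lambda(\sigma)$ has weight $B\sqrt T$ and shift $\eps_\sigma$. The coordinate $z(\sigma,\tau)$ has weight $W_t(\tau)$ and shift $\eps_\tau$.
\item Find a plan $\mu_t$ of the known tree with $D_{\theta_t}\mu_t=0$. Follow it, acting uniformly at random at new information sets.
\item Update the estimators and set $f_t(\theta)=\sum_{\tau\in K_t}\hl_t(\tau)\,(D_\theta\mu_t)(\tau)$.
\end{enumerate}

\begin{remark}
Step 1 is a separable convex program with $O(1+|K_t|^2)$ variables, and Step 2 is a linear program. We analyze their exact solutions. This takes more computation per episode than the updates along a single trajectory used in \cite{KMMV21,FMK23}.
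\end{remark}

\subsection{A bound for arbitrary budgets}

\begin{proposition}\label{prop:general}
With probability at least $1-\delta$, every trigger deviation $(\sigma,v)$ satisfies
\[
R_T(\sigma,v)\le3\iota B\sqrt T+4\iota\sum_{\tau\in K_{T+1}}b_\tau+8\iota\sum_{\tau\in K_{T+1}\cap\Sigma(\sigma)}\frac{v(\tau)L(\tau)}{b_\tau}+11N\iota^2,
\]
where $L(\tau)=\sum_{t\le T}\ell_t(\tau)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the good event.} Fix $\tau\in\Sigma$, and condition on the history up to its discovery, if that occurs. There are at most $n_\tau+1\le2n_\tau$ triggers $\sigma$ with $\tau\in\Sigma(\sigma)$, and $\rt$ is one of them. Apply Lemma~\ref{lem:est} to the remaining episodes, with $\kappa=\kappa_\tau$ and the sequences $\alpha_t=\mu_t(\sigma)$. The conditional probability of failure is at most $6n_\tau Te^{-\kappa_\tau}=\delta/(4n_\tau^2)$. Taking expectations and summing with \eqref{eq:ranks}, the probability that some discovered sequence fails is at most $\delta/2$.

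Next, each sum $\sum_{\tau\succeq\sigma}y_t(\tau)$ lies in $[0,B]$. By \eqref{eq:model} and the Azuma--Hoeffding inequality, outside an event of probability $(N+1)e^{-\iota}\le\delta/2$,
\begin{equation}\label{eq:azuma}
\sum_t\sum_{\tau\succeq\sigma}\mu_t(\tau)\ell_t(\tau)\le\sum_t\sum_{\tau\succeq\sigma}y_t(\tau)+B\sqrt{T\iota}\qquad\text{for all }\sigma\in\Sigma_0 .
\end{equation}
From now on we assume that all these conclusions hold.

If $\sigma\notin K_{T+1}\cup\{\rt\}$, the observed losses in \eqref{eq:azuma} vanish and the proposition follows. So fix $\sigma\in K_{T+1}\cup\{\rt\}$ and a continuation $v$. Put $\oW(\tau)=4+4L(\tau)/c_\tau$ and
\[
U=\sum_{\tau\in K_{T+1}\cap\Sigma(\sigma)}v(\tau)\oW(\tau),\qquad V=\sum_t\sum_{\tau\in K_t}\frac{\hl_t(\tau)}{W_t(\tau)} .
\]
By definition and by Lemma~\ref{lem:est}(c),
\begin{equation}\label{eq:UV}
U\le4N+4\sum_\tau\frac{v(\tau)L(\tau)}{b_\tau},\qquad V\le2\iota\sum_\tau b_\tau+4N\iota^2 .
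\end{equation}

\emph{Step 2: from true to estimated losses.} For any trigger $\sigma'$ let
\[
g_t(\sigma')=\sum_{\tau\succeq\sigma'}\mu_t(\tau)\hl_t(\tau).
\]
For $\tau\in K_t$, the definition \eqref{eq:est} says that
\begin{equation}\label{eq:split}
y_t(\tau)=\mu_t(\tau)\hl_t(\tau)+\hl_t(\tau)/W_t(\tau).
\end{equation}
In particular $0\le g_t(\sigma')\le B$. Each sequence is played at most once while it is unknown. Hence
\[
\sum_t\sum_{\tau\succeq\sigma}y_t(\tau)\le\sum_tg_t(\sigma)+V+N .
\]
On the other side, Lemma~\ref{lem:est}(b) and the fact that $\hl_t(\tau)=0\le\ell_t(\tau)$ for $\tau\notin K_t$ give
\[
\sum_t\mu_t(\sigma)\langle\ell_t,v\rangle\ge\sum_t\mu_t(\sigma)\langle\hl_t,v\rangle-\iota U .
\]
Let $\theta\in\Theta_{T+1}$ be the point with $\lambda(\sigma)=1$, with $z(\sigma,\cdot)$ equal to the restriction of $v$, and with all other coordinates zero. Then $-f_t(\theta)=g_t(\sigma)-\mu_t(\sigma)\langle\hl_t,v\rangle$, while $f_t(\theta_t)=0$ by the choice of $\mu_t$. Together with \eqref{eq:azuma} this shows
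\begin{equation}\label{eq:reduce}
R_T(\sigma,v)\le\sum_t\big(f_t(\theta_t)-f_t(\theta)\big)+\iota U+V+N+B\sqrt{T\iota}.
\end{equation}

\emph{Step 3: the estimated regret.} In $f_t$, the coefficient of $\lambda(\sigma')$ is $-g_t(\sigma')\ge-B\sqrt T$, and the coefficient of $z(\sigma',\tau)$ is $\mu_t(\sigma')\hl_t(\tau)\ge0$. So Lemma~\ref{lem:ftrl} applies. Every shift satisfies $\log(1+1/\eps)\le\iota$. By Lemma~\ref{lem:est}(a), the first term in the bound of Lemma~\ref{lem:ftrl} is therefore at most $\iota B\sqrt T+\iota U$.

We turn to $S_t$. By \eqref{eq:ranks} we have $\sum_{\sigma'}(\lambda_t(\sigma')+\eps_{\sigma'})\le2$, so the coordinates $\lambda(\sigma')$ contribute at most $2B/\sqrt T$. Now fix $\tau\in K_t$ and sum over the triggers $\sigma'$ with $\tau\in\Sigma(\sigma')$. The fixed point equation gives
\[
\sum_{\sigma'}z_t(\sigma',\tau)\mu_t(\sigma')^2\le\sum_{\sigma'}z_t(\sigma',\tau)\mu_t(\sigma')\le\mu_t(\tau).
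\]
The shifts add at most $2n_\tau\eps_\tau\le1/(6T)\le1/W_t(\tau)$. Since these triggers share one weight, their total contribution to $S_t$ is at most
\[
\Big(\mu_t(\tau)+\frac1{W_t(\tau)}\Big)\frac{\hl_t(\tau)^2}{W_t(\tau)}=\frac{y_t(\tau)\hl_t(\tau)}{W_t(\tau)}\le\frac{\hl_t(\tau)}{W_t(\tau)} .
\]
Thus all triggers together cost no more than a single one would. We conclude that $\sum_tS_t\le2B\sqrt T+V$.

Substituting into \eqref{eq:reduce} and using $\iota>3$,
\[
R_T(\sigma,v)\le3\iota B\sqrt T+2\iota U+2V+N .
\]
The proposition follows from \eqref{eq:UV} and $1+8\iota+8\iota^2\le11\iota^2$.
\end{proof}

\subsection{Choosing the budgets by rank}\label{sec:tuning}

If $N$ were known we would take $b_\tau=\sqrt{BT/N}$. The rank of $\tau$ is an adequate substitute for $N$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $b_\tau=\sqrt{BT/n_\tau}$. By \eqref{eq:ranks}, $\sum_\tau b_\tau\le2\sqrt{NBT}$. Every continuation is the restriction of a plan, so \eqref{eq:model} gives $\sum_\tau v(\tau)L(\tau)\le BT$. Since $n_\tau\le N$, it follows that
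\[
\sum_\tau\frac{v(\tau)L(\tau)}{b_\tau}\le\sqrt{NBT}.
\]
Also $B\sqrt T\le\sqrt{NBT}$, because $B\le H\le N$. Proposition~\ref{prop:general} now yields
\[
R_T^{\rm tr}\le19\iota\sqrt{NBT}+11N\iota^2 .
\]
If $N\iota^2\le BT$, the last term is at most $11\iota\sqrt{NBT}$. Otherwise the trivial bound $R_T^{\rm tr}\le BT\le\iota\sqrt{NBT}$ suffices.
\end{proof}

Ranking the sequences within each depth gives a bound that is better on rapidly branching trees. Let $N_h$ be the number of sequences of depth $h$.

\begin{corollary}\label{cor:depth}
There is a choice of budgets, requiring no knowledge of the tree, for which with probability at least $1-\delta$,
\[
R_T^{\rm tr}\le19\iota\sum_{h=1}^H\sqrt{N_hT}+11N\iota^2 .
\]
In the setting of Theorem~\ref{thm:bai} with at least two actions, this is $O(\iota\sqrt{NT}+N\iota^2)$.
\end{corollary}

\begin{proof}
Take $b_\tau=\sqrt{T/n'_\tau}$, where $n'_\tau$ is the number of known sequences of the same depth as $\tau$ just after $\tau$ is discovered. The budgets at depth $h$ sum to at most $2\sqrt{N_hT}$.

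An episode contains at most one move of depth $h$, so the sum of $v(\tau)L(\tau)$ over that depth is at most $T$. The sum of $v(\tau)L(\tau)/b_\tau$ over that depth is therefore at most $\sqrt{N_hT}$. Finally $B\le H\le\sum_h\sqrt{N_h}$, and Proposition~\ref{prop:general} gives the first claim. In the setting of Theorem~\ref{thm:bai} we have $N_{h+1}\ge2N_h$, so $\sum_h\sqrt{N_h}\le4\sqrt N$.
\end{proof}

\section{Beyond triggers: linear deviations}

The same estimates apply to larger classes of deviations if each pair of sequences receives its own weight. The \emph{linear swap regret} is
\[
R_T^{\rm lin}=\max_\phi\sum_{t=1}^T\langle\ell_t,\mu_t-\phi(\mu_t)\rangle,
\]
where $\phi$ ranges over all affine maps from $\cQ$ to itself. It was studied under full feedback in \cite{FP23,ZFS24}. For a single information set it is the usual swap regret, and the next theorem then recovers the bandit rate $N\sqrt T$ of \cite{Ito20} up to a logarithm. Here we do assume that the tree is known, and we make no claim of optimality.

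\begin{theorem}\label{thm:linear}
On a known tree there is an algorithm such that, with probability at least $1-\delta$, $R_T^{\rm lin}\le34\,\iota N\sqrt{BT}$.
\end{theorem}

\begin{proof}
Let $I=\Sigma\times\Sigma_0$ and $P=|I|\le2N^2$. Let $\Theta$ be the set of matrices $\theta\in[0,1]^I$ such that $\theta\mu$, completed by the coordinate $1$ at $\rt$, is a plan for every $\mu\in\cQ$. This set is convex and compact.

Every affine map $\phi:\cQ\to\cQ$ is represented by a matrix in $\Theta$. Indeed, each coordinate of $\phi$ is a nonnegative affine function on $\cQ$. Since $\cQ$ is cut out by equations and nonnegativity constraints, linear programming duality writes this function as a nonnegative combination of the $\mu(\sigma)$, $\sigma\in\Sigma_0$. The coefficients are at most $1$, because for each $\sigma$ some plan has $\mu(\sigma)=1$.

For each $i=(\tau,\sigma)\in I$, run \eqref{eq:est} with $c=\sqrt{BT/P}+2\iota$ and
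\[
y_t(i)=y_t(\tau),\qquad q_t(i)=\frac{\mu_t(\tau)}{\mu_t(\sigma)},\qquad \ell_t(i)=\mu_t(\sigma)\ell_t(\tau).
\]
All three are set to zero when $\mu_t(\sigma)=0$. Use \eqref{eq:ftrl} on $\Theta$ with $f_t(i)=\hl_t(i)$, weights $W_t(i)$ and shifts $1/(6T)$, and play a fixed point $\mu_t$ of $\theta_t$.

With probability at least $1-\delta$, inequality \eqref{eq:azuma} holds, and so do the conclusions of Lemma~\ref{lem:est} for every $i$, with $\kappa=\iota$ and $J=1$. Fix $\theta\in\Theta$ and put
\[
U=\sum_i\theta(i)\oW(i),\qquad V=\sum_{t,i}\frac{\hl_t(i)}{W_t(i)}.
\]
Then $V\le2\iota Pc$. Moreover $U\le4P+4BT/c$, because $\sum_i\theta(i)\ell_t(i)=\langle\ell_t,\theta\mu_t\rangle\le B$.

The fixed point equation implies $\theta_t(i)\le q_t(i)$ whenever $\mu_t(\sigma)>0$. As in Step 3 above, this gives $\sum_tS_t\le V$. If $\mu_t(\tau)>0$, the same equation says that the ratios $\theta_t(i)/q_t(i)$ sum to $1$ over the pairs $i=(\tau,\sigma)$ with $\mu_t(\sigma)>0$. Average the identities $y_t(\tau)=q_t(i)\hl_t(i)+\hl_t(i)/W_t(i)$ with these ratios, and sum over $t$ and $\tau$. We get
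\[
\sum_t\sum_\tau y_t(\tau)\le\sum_tf_t(\theta_t)+V .
\]
Lemma~\ref{lem:ftrl} and Lemma~\ref{lem:est}(b) give
\[
\sum_tf_t(\theta_t)\le\sum_tf_t(\theta)+\iota U+V\le\sum_t\langle\ell_t,\theta\mu_t\rangle+2\iota U+V.
\]
Combining these bounds with \eqref{eq:azuma} for $\sigma=\rt$,
\[
\sum_t\langle\ell_t,\mu_t-\theta\mu_t\rangle\le B\sqrt{T\iota}+2\iota U+2V\le13\iota\sqrt{PBT}+11P\iota^2 .
\]
Comparing with the trivial bound $BT$ as before, we obtain $R_T^{\rm lin}\le24\iota\sqrt{PBT}\le34\iota N\sqrt{BT}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We first recall why the factor $\sqrt B$ in Theorem~\ref{thm:main} is needed; see \cite{FMK23} for the case $B=H$. Let $B$ be an integer. Take one information set with $k\ge2$ actions, each followed by $B-1$ forced moves, so that $N=kB$. Let the environment charge the loss of the first move again at each later move. This is a $k$-armed bandit with losses multiplied by $B$. The $k$-armed bandit has minimax regret at least $\frac1{20}\min(\sqrt{kT},T)$ \cite[Theorem 5.1]{ACFS02}. So for $T\ge k$, the minimax external regret on this tree is at least $\sqrt{NBT}/20$.

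To handle an arbitrary tree, we hide a small advantage at the leaves of a random plan. The environment subtracts the posterior mean of each advantage. As a result, the player's observations carry no information about which plan was chosen.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call a sequence a \emph{leaf} if it is not the parent of any information set. At most $|\cX|\le N/2$ sequences are not leaves, so the number $M$ of leaves satisfies $N/2\le M\le N$. Let $m(\sigma)$ be the number of leaves at or below $\sigma$, and let $m(x)=\sum_am(x,a)$.

\emph{The environment.} After any $\sigma\in\Sigma_0$ that is not a leaf, the environment charges nothing and moves to the child information set $x$ with probability $m(x)/m(\sigma)$. The episode ends after a leaf. Let $\rho(\tau)$ be the product of these transition probabilities on the path to the leaf $\tau$.

Before the first episode, draw a deterministic plan $u$ by choosing, independently at each $x$, the action $a$ with probability $m(x,a)/m(x)$. The products telescope, so
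\begin{equation}\label{eq:balance}
\rho(\tau)\,\P[u(\tau)=1]=1/M\qquad\text{for every leaf }\tau .
\end{equation}
Also draw independent uniform signs $s_\tau\in\{-1,1\}$, and put $\eta=\frac14\sqrt{M/T}\le\frac14$. If episode $t$ ends at $\tau$, its loss $y$ is Bernoulli with mean
\[
\tfrac12-\eta\,u(\tau)\big(s_\tau-\beta_t(\tau)\big).
\]
Here $\beta_1=0$, and after each episode only the entry of the visited leaf is updated:
\begin{equation}\label{eq:bayes}
\beta_{t+1}(\tau)=\beta_t(\tau)-2\eta(2y-1)\big(1-\beta_t(\tau)^2\big).
\end{equation}
Since $\eta\le\frac14$, these entries stay in $[-1,1]$ and the Bernoulli means stay in $[0,1]$.

\emph{What the player sees.} We claim that, given $u$ and the player's history, the signs are independent and $s_\tau$ has mean $\beta_t(\tau)$ whenever $u(\tau)=1$. This holds for $t=1$. Suppose it holds before episode $t$, and that the episode ends at $\tau$. Then $y$ is conditionally a fair coin, whether or not $u(\tau)=1$. Its likelihood involves no sign other than $s_\tau$, so the signs remain independent. If $u(\tau)=1$, the conditional expectation of $s_\tau y$ is $\beta_t(\tau)/2-\eta(1-\beta_t(\tau)^2)$. Bayes' rule then gives exactly \eqref{eq:bayes}, which proves the claim.

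It follows that the player's history is independent of $u$, and that her expected total loss is $T/2$. Moreover $\beta_t$ is a martingale in which one entry changes per episode, by at most $2\eta$. Hence
\begin{equation}\label{eq:second}
\sum_\tau\E[\beta_t(\tau)^2]\le4\eta^2T=M/4\qquad\text{for }t\le T.
\end{equation}

\emph{The comparator.} Modify $u$ as follows. For each leaf $\tau=(x,a)$ with $u(\tau)=1$ and $s_\tau=-1$, choose another action at $x$ and continue arbitrarily. Call the resulting plan $v$. Every leaf used by $v$ but not by $u$ has mean loss $\frac12$, so
\[
\langle\ell_t,v\rangle=\frac12-\eta\sum_{\tau\text{ leaf}}\rho(\tau)u(\tau)1_{\{s_\tau=1\}}\big(1-\beta_t(\tau)\big).
\]
When $u(\tau)=1$, the conditional probability that $s_\tau=1$ is $(1+\beta_t(\tau))/2$. Using the independence of $\beta_t$ and $u$, then \eqref{eq:balance} and \eqref{eq:second},
\[
\frac12-\E\langle\ell_t,v\rangle=\frac{\eta}{2M}\sum_{\tau\text{ leaf}}\E\big[1-\beta_t(\tau)^2\big]\ge\frac{3\eta}8 .
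\]
Therefore $\E[R_T^{\rm ext}]\ge\frac3{32}\sqrt{MT}\ge\frac1{16}\sqrt{NT}$.
\end{proof}

\end{document}
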